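# SPARSISTENCY AND THE ORACLE PROPERTY FOR LARGE COVARIANCE MODELS VIA COMPLEX WEIGHTS

Claude

*Autonomous unpublished manuscript*

We study the estimation of a $p\times p$ covariance matrix $\Sigma=g(\Theta)$ from $n$ Gaussian observations. Here $\Theta$ is sparse with eigenvalues in a known compact interval, and $g$ is positive and analytic with nonvanishing derivative there. This covers sparsity of the covariance matrix, its inverse, its logarithm and its powers. We solve the SCAD-penalized estimating equation, with sufficiently small concavity, after giving the observations fixed complex weights. If every nonzero off-diagonal entry of $\Theta$ exceeds a constant multiple of $(\log p/n)^{1/2}$ and $\log p/n$ is small, the estimator recovers the signed support. This signal strength is optimal up to a constant. No incoherence condition and no separate bound on the number of nonzero entries is needed. With $s$ nonzero off-diagonal entries and at most $d$ nonzero entries per row, the error is of order $\{(p+s)/n\}^{1/2}$ in the Frobenius norm and $(d\log p/n)^{1/2}$ in the operator norm. If also $p\to\infty$ and $d\log p/n\to0$, every linear contrast of the nonzero entries of a precision matrix is estimated with asymptotically normal error, at the Cramér–Rao bound of the model whose graph is known. One scoring step gives the same conclusion on the other scales. Both $p$ and $s$ may be far larger than $n$.

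**1. Introduction.** A large covariance matrix can be estimated from a small sample only if it has some structure, and sparsity is the structure most often assumed. Zeros of the covariance matrix $\Sigma$ express marginal independence of Gaussian variables, and zeros of the precision matrix $\Omega=\Sigma^{-1}$ express conditional independence. Zeros may also be imposed on another scale, such as $\log\Sigma$. In each case one would like the oracle property of Fan and Li (2001): the zeros are found exactly, and the other entries are estimated as efficiently as if the zeros had been known.

Lam and Fan (2009), extending Rothman et al. (2008), obtained rates of convergence and sparsistency for the Gaussian likelihood with a folded-concave penalty. With $s$ nonzero off-diagonal entries, their theorems for $\Sigma$ and $\Omega$ need $(p+s)\log p/n\to0$ and signals larger than $\{(p+s)\log p/n\}^{1/2}$. Their theorem for the inverse correlation matrix admits $p\gg n$, but still needs $s\ll n$. They expected that the restriction on the dimension could be removed.

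Later analyses of the penalized likelihood for $\Omega$ replace $s$ by the maximal degree $d$. They take $n\gtrsim d^2\log p$, usually together with an incoherence condition or bounds on $\ell_\infty$ operator norms [Ravikumar et al. (2011), Fan, Xue and Zou (2014), Loh and Wainwright (2017)]. Such norms are not controlled by the eigenvalues. The support of $\Omega$ can also be found by separate regressions [Meinshausen and Bühlmann (2006)], to which the sharp theory of concave penalties applies [Zhang (2010)]. The support of $\Sigma$ can be found by thresholding [Bickel and Levina (2008)]. Ren et al. (2015) and Janková and van de Geer (2015) constructed asymptotically normal estimators of single entries of $\Omega$. These need no signal condition, but they require at least $d\log p=o(n^{1/2})$, and their variance is that of the model with no known zeros.

On a general scale, neither thresholding the sample covariance nor regression identifies the zeros. Battey (2017, 2019) developed sparsity on the logarithmic and other scales. Zwiernik (2023) introduced a convex estimator for a known linear model on such a scale, with guarantees when the number of parameters is small compared with $n$. Fanizza, Rouzé and Stilck França (2024) treated a scale arising in quantum optics, for graphs of bounded degree.

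The obstacle to a theory with $s\gg n$ is bias. Each nonlinear fit carries a small bias, the estimating equations couple all parameters, and these biases can accumulate. We remove them by changing the sample covariance matrix $\mathbf S=n^{-1}\sum_i y_iy_i^T$. Write $\Sigma=g(\Theta)$, with $\varepsilon=1$ if $g$ is increasing and $\varepsilon=-1$ if it is decreasing. We solve

$$
\varepsilon\{g(\Theta)-\mathbf S_w\}+\Xi=0,\qquad \mathbf S_w=\sum_{i=1}^n w_iy_iy_i^T. \tag{1.1}
$$

Here $\Xi$ is a subgradient of the penalty $\sum_{i\ne j}p_\lambda(|\theta_{ij}|)$. Its diagonal is zero. Off the diagonal, $\Xi_{ij}=p'_\lambda(|\theta_{ij}|)\theta_{ij}/|\theta_{ij}|$ if $\theta_{ij}\ne0$, and $|\Xi_{ij}|\le\lambda$ otherwise.

For $g(\Theta)=\Theta^{-1}$ and $w_i=1/n$, (1.1) is the stationarity equation of the penalized likelihood of Lam and Fan. We use instead complex weights of size $O(1/n)$ with

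$$
\sum_i w_i=1,\qquad \sum_i w_i^k=0\quad(2\le k\le K),\qquad K=\lceil3\log p\rceil . \tag{1.2}
$$

Every polynomial of degree at most $K$ in the entries of $\mathbf S_w$ is then exactly unbiased. We show that the resulting estimator has the oracle property for $p\gg n$, under bounded eigenvalues and signals above the order $(\log p/n)^{1/2}$. On scales other than the precision matrix, efficiency takes one further scoring step.

To our knowledge, support recovery at this signal strength is new for general scales, and known-graph efficiency for $\Omega$ under these conditions is new as well. The results concern the reweighted estimator. Section 3 shows that the limit theorem is false for the ordinary penalized likelihood.

Several ingredients come from earlier work. Imaginary noise is used to remove bias in measurement error models [Stefanski (1989), Novick and Stefanski (2002)]. Koltchinskii (2021) obtained efficiency by high-order bias reduction for functionals of an unstructured covariance matrix of dimension $n^\alpha$, $\alpha<1$. Our weights come from the zeros of the truncated exponential series, studied by Szegő (1924). With equal weights and no penalty, (1.1) on a known support is the equation of Zwiernik (2023). Uniqueness through small concavity and a spectral constraint follows Loh and Wainwright (2017).

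The new step is Lemma 4. Since every term in the expansion of the solution has mean zero, it is controlled by its derivative. That derivative involves only the operator norms of earlier terms, so the number of parameters never enters.

Throughout, $p\ge2$, and $\mathcal M$ is the space of complex symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(A^*B)$. We write $\|A\|$, $\|A\|_F$ and $|A|_\infty$ for the operator, Frobenius and maximum norms. The norm of a linear map between matrix spaces is the one induced by $\|\cdot\|_F$. For a random variable, $\|\cdot\|_{L^r}$ is the $r$th moment norm.

**2. Estimation on a general sparsity scale.** Let $y_1,\dots,y_n$ be i.i.d. with mean zero and covariance $\Sigma_0=g(\Theta_0)$. Let $G$ consist of the diagonal and the positions of the nonzero entries of $\Theta_0$, and let $P$ set all entries outside $G$ to zero. Denote by $s=|G|-p$ the number of nonzero off-diagonal entries, and by $d$ the largest number of elements of $G$ in a row. Put

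$$
\rho_n=(d\log p/n)^{1/2}.
$$

2.1. *Technical conditions.* The positive constants $m,M,\delta,\kappa$ below do not depend on $n$ or $p$. Constants $c,c_0,C,C_0,\dots$ depend only on them unless stated otherwise.

(A) $\Theta_0$ lies in a known closed convex set $\mathcal T$ of real symmetric matrices of operator norm at most $M$. Let $\mathcal U\subset\mathcal M$ be the open $\delta$-neighborhood of $\mathcal T$ in the operator norm. The map $g:\mathcal U\to\mathcal M$ is holomorphic and is real on real matrices. For a fixed sign $\varepsilon$, all $\Theta\in\mathcal U$ and all $H\in\mathcal M$,

$$
\|g(\Theta)\|\le M,\qquad \|Dg(\Theta)[H]\|_F\le M\|H\|_F,\qquad \varepsilon\operatorname{Re}\langle H,Dg(\Theta)[H]\rangle\ge m\|H\|_F^2 .
$$

(B) $y_i=\varphi(\xi_i)$, where the $\xi_i$ are independent standard normal vectors and $\varphi$ is continuously differentiable and $\kappa$-Lipschitz.

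(C) $p_\lambda(t)=\lambda t-q_\lambda(t)$ for $t\ge0$. The derivative $q'_\lambda$ is nondecreasing and $(m/2)$-Lipschitz, $q'_\lambda(0)=0$, and $q'_\lambda(t)=\lambda$ for $t\ge a\lambda$, where $a$ is a constant.

(D) $C_0(\log p/n)^{1/2}\le\lambda\le1$, and every nonzero off-diagonal entry of $\Theta_0$ has modulus at least $(a+1)\lambda$.

We call $g$ a *spectral scale* if it is a positive real-analytic function with nonvanishing derivative on a compact interval $I$, applied to matrices through their eigenvalues. The set $\mathcal T$ then consists of the real symmetric matrices with spectrum in $I$. Every spectral scale satisfies (A), by Lemma 1. The choices $g(x)=x$, $1/x$, $e^x$ and $x^{1/\alpha}$ correspond to sparsity of $\Sigma$, $\Sigma^{-1}$, $\log\Sigma$ and $\Sigma^\alpha$. For these, (A) only asks for known positive bounds on the eigenvalues of $\Sigma_0$.

Gaussian data satisfy (B) with $\kappa^2=M$. Condition (C) holds for the SCAD penalty with $a>\max(2,1+2/m)$, and for the minimax concave penalty of Zhang (2010) with $a\ge2/m$. The constant $C_0$ in (D) is fixed in the proofs.

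2.2. *The weights and the algorithm.* Assume that $K$ divides $n$; otherwise discard fewer than $K$ observations. Let $z_1,\dots,z_K$ be the zeros of $\sum_{k=0}^Kz^k/k!$, and put $v_j=-1/z_j$. Divide the sample into $K$ equal batches. For each $\ell=1,\dots,K$, give the observations of batch $j$ the weight

$$
w_i=Kv_{j+\ell}/n,
$$

with indices taken modulo $K$. Each of these $K$ systems of weights satisfies (1.2) and $|w_i|\le8/n$, by Lemma 2.

Let $\mathcal K\subset\mathcal M$ be the closed $\delta/2$-neighborhood of $\mathcal T$. Let $Q(\Theta)$ have off-diagonal entries $q'_\lambda(|\theta_{ij}|)\theta_{ij}/|\theta_{ij}|$, read as zero when $\theta_{ij}=0$, and zero diagonal. Put $\Psi(\Theta)=\varepsilon\{g(\Theta)-\mathbf S_w\}-Q(\Theta)$ and $\eta=m/(8M^2)$. We iterate the map

$$
\Theta\mapsto\mathop{\arg\min}_{\Theta'\in\mathcal K}\Big\{\tfrac12\|\Theta'-\Theta+\eta\Psi(\Theta)\|_F^2+\eta\lambda\sum_{i\ne j}|\theta'_{ij}|\Big\}. \tag{2.1}
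$$

Each step is a convex program. The map $Q$ is $(m/2)$-Lipschitz, since its radial and tangential derivatives in each entry are at most $m/2$. Thus, for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, the map $\Psi$ is $(m/2)$-strongly monotone and $2M$-Lipschitz on $\mathcal K$. Proximal maps are nonexpansive, so (2.1) is a contraction in the Frobenius norm with factor $\{1-m^2/(16M^2)\}^{1/2}$.

The iteration therefore converges geometrically, from any start, to a unique fixed point $\tilde\Theta_\ell$. Any solution of (1.1) in $\mathcal K$ is this fixed point. Our estimators are

$$
\hat\Theta=\frac1K\sum_{\ell=1}^K\operatorname{Re}\tilde\Theta_\ell,\qquad 
\hat\Sigma=\frac1K\sum_{\ell=1}^K\operatorname{Re}g(\tilde\Theta_\ell). \tag{2.2}
$$

They use neither $s$ nor $d$.

2.3. *Properties of the estimator.* All proofs are in Section 5. The first result has no signal condition. Let $s_\lambda$ be the number of off-diagonal entries with $0<|\theta^0_{ij}|<(a+1)\lambda$.

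THEOREM 1 (Rate of convergence). *Under* (A)–(C), *suppose that $\rho_n\le c_0$ and $\lambda\ge C_0(\log p/n)^{1/2}$. Then there is an event $\mathcal E$ of probability at least $1-C/p$ such that*

$$
E\{\|\hat\Theta-\Theta_0\|_F^2\,1_{\mathcal E}\}\le C\{(p+s)/n+s_\lambda\lambda^2\}.
$$

With $\lambda\asymp(\log p/n)^{1/2}$, the logarithmic factor in the rate of Lam and Fan is paid only on the weak entries.

For the main result, write $g_1=Dg(\Theta_0)$ and

$$
L=(Pg_1P)^{-1}P,
$$

the inverse being taken on $P\mathcal M$. By (A), $L$ exists, maps real matrices to real matrices, and has norm at most $1/m$.

THEOREM 2 (Sparsistency). *Under* (A)–(D), *we have $\rho_n\le c_0$. On an event $\mathcal E$ of probability at least $1-C/p$,*

$$
\operatorname{sgn}(\hat\theta_{ij})=\operatorname{sgn}(\theta^0_{ij})\quad\text{for all }i\ne j,
$$

$$
|\hat\Theta-\Theta_0|_\infty\le C(\log p/n)^{1/2},\qquad \|\hat\Theta-\Theta_0\|+\|\hat\Sigma-\Sigma_0\|\le C\rho_n .
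$$

*Moreover,*

$$
\hat\Theta-\Theta_0=L(\mathbf S-\Sigma_0)+R,\qquad \hat\Sigma-\Sigma_0=g_1L(\mathbf S-\Sigma_0)+R', \tag{2.3}
$$

*where, for every nonrandom real matrix $W$,*

$$
E\{(\langle W,R\rangle^2+\langle W,R'\rangle^2)1_{\mathcal E}\}\le C\rho_n^2\|W\|_F^2/n. \tag{2.4}
$$

No bound on $s$ or $d$ is assumed here, because a row of bounded length can hold only a limited number of entries above the noise level. If the nonzero off-diagonal entries are at least $\beta\le1$ in modulus, then $\lambda=\beta/(a+1)$ gives exact recovery from a constant multiple of $\beta^{-2}\log p$ observations. For $\beta\asymp d^{-1/2}$ this is of order $d\log p$.

A standard argument, of the kind used for $\Omega$ by Wang, Wainwright and Ramchandran (2010), shows that this sample size is optimal.

PROPOSITION 1. *Let $g$ be a spectral scale on an interval of positive length, and let the data be Gaussian. There is $c>0$, depending on the scale, with the following property. If $p$ is large and $\log p\le n$, no procedure recovers the off-diagonal support with probability above $1/2$ for every $\Theta_0\in\mathcal T$ whose nonzero off-diagonal entries have modulus at least $c(\log p/n)^{1/2}$.*

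**3. Estimation of a sparse precision matrix.** Take $g(x)=1/x$ and write $\hat\Omega$ for $\hat\Theta$. Let $\Gamma[H]=P(\Sigma_0H\Sigma_0)$, acting on real symmetric matrices supported on $G$. The Fisher information of the Gaussian graphical model with known graph $G$ is $\Gamma/2$.

THEOREM 3 (Oracle property). *Let $y_i\sim N(0,\Omega_0^{-1})$, with the eigenvalues of $\Omega_0$ in a known compact subinterval of $(0,\infty)$. Assume* (C) *and* (D), *$p\to\infty$ and $\rho_n\to0$. Then $\hat\Omega$ has the same support as $\Omega_0$ with probability tending to one. For every sequence of nonzero real symmetric matrices $W_n$ supported on $G$,*

$$
\frac{n^{1/2}\langle W_n,\hat\Omega-\Omega_0\rangle}{\{2\langle W_n,\Gamma^{-1}W_n\rangle\}^{1/2}}\xrightarrow{\ D\ }N(0,1).
$$

*The same holds when $\Gamma$ is evaluated at $\hat\Omega$ and its support.*

The denominator is the Cramér–Rao bound for the known graph. The condition $\rho_n\to0$ is automatic when $\log p/n\to0$ and the smallest signal divided by $(\log p/n)^{1/2}$ tends to infinity.

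The theorem fails for equal weights. Let $\Omega_0$ be the identity matrix $I_p$. A sparsistent stationary point of the ordinary penalized likelihood is diagonal, with independent entries $1/\mathbf S_{ii}$ of mean $n/(n-2)$ and variance $O(1/n)$. For $W_n=p^{-1/2}I_p$, the bias is $2p^{1/2}/(n-2)$ and the standard deviation is $O(n^{-1/2})$. The standardized error therefore diverges when $p/n\to\infty$. This estimator is also the maximum likelihood estimator with known graph, so Theorem 3 holds in a range where that oracle itself fails.

**4. Extensions to other scales.** On other scales (1.1) is not the likelihood equation, and one more step is needed for efficiency. We do not treat the Cholesky factor of $\Omega$, whose likelihood splits into separate linear regressions.

4.1. *Efficient estimation.* For real $\Theta$ and $\Sigma=g(\Theta)$, define

$$
\mathcal A_\Theta[X]=\tfrac12Dg(\Theta)^*[\Sigma^{-1}X\Sigma^{-1}],\qquad 
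\mathcal I_\Theta=P\mathcal A_\Theta Dg(\Theta)P,\qquad 
\mathcal L_\Theta=\mathcal I_\Theta^{-1}P\mathcal A_\Theta .
$$

Thus $\mathcal I_{\Theta_0}$ is the Gaussian Fisher information when the support is known.

Split the sample into halves, and compute $\mathbf S_h,\hat\Theta_h,\hat\Sigma_h$ from half $h$. Let $\hat{\mathcal L}_h$ be $\mathcal L_\Theta$ at $\Theta=\hat\Theta_h$, with $P$ formed from the support of $\hat\Theta_h$ and the diagonal. Set it to zero if a required inverse does not exist. Put

$$
\check\Theta=\frac12\sum_{h=1}^2\big\{\hat\Theta_h+\hat{\mathcal L}_{3-h}(\mathbf S_h-\hat\Sigma_h)\big\}.
$$

The residual is formed with the average $\hat\Sigma_h$ from (2.2), rather than with $g(\hat\Theta_h)$, so that (2.4) applies to it.

THEOREM 4 (Efficiency). *Let $y_i\sim N(0,g(\Theta_0))$, with $\lambda_{\min}(\Sigma_0)$ bounded away from zero. Assume* (A), (C), *and* (D) *with $n/2$ in place of $n$. If $p\to\infty$ and $\rho_n\to0$, then the off-diagonal entries of $\check\Theta$ outside $G$ are all zero with probability tending to one. For every sequence of nonzero real symmetric $W_n$ supported on $G$,*

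$$
\frac{n^{1/2}\langle W_n,\check\Theta-\Theta_0\rangle}{\langle W_n,\mathcal I_{\Theta_0}^{-1}W_n\rangle^{1/2}}\xrightarrow{\ D\ }N(0,1).
$$

4.2. *A scale that is not spectral.* Let $p$ be even and let $J$ be the standard symplectic matrix. Heterodyne measurement of a centered bosonic Gaussian state with Hamiltonian matrix $\Theta$ produces a centered Gaussian vector [Fanizza, Rouzé and Stilck França (2024)]. Expanding the hyperbolic cotangent in their formula in partial fractions gives its covariance as

$$
g(\Theta)=\tfrac12I_p+\tfrac12\lim_{N\to\infty}\sum_{|k|\le N}(\Theta+\pi kJ)^{-1}. \tag{4.1}
$$

By Lemma 1, (A) holds when the spectrum of $\Theta$ lies in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. Hence, if the nonzero off-diagonal entries are at least $\beta\le1$ in modulus, $O(\beta^{-2}\log p)$ copies of the state determine the interaction graph with probability at least $1-C/p$. The constants do not depend on the degree. Our signal condition is on individual entries, whereas that of Fanizza et al. is on $2\times2$ blocks.

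**5. Proofs.** We begin with five lemmas. The first concerns condition (A), and the second concerns the weights. The third bounds a centered function of the data by its derivative. The last two construct the solution of (1.1) on the true support.

LEMMA 1. (i) *Under* (A), *write $g(\Theta_0+\Delta)=\Sigma_0+\sum_{j\ge1}g_j[\Delta,\dots,\Delta]$ with $g_j$ symmetric and $j$-linear. With $\alpha=e/\delta$,*

$$
j\,\|g_j[H_1,\dots,H_j]\|_F\le M\alpha^{j-1}\|H_1\|_F\|H_2\|\cdots\|H_j\|. \tag{5.1}
$$

*Also, for $\|\Delta\|\le\delta/2$,*

$$
\|g(\Theta_0+\Delta)-\Sigma_0\|+\|Dg(\Theta_0+\Delta)-g_1\|\le C\|\Delta\|. \tag{5.2}
$$

(ii) *Every spectral scale satisfies* (A). *So does* (4.1), *with $\mathcal T$ the matrices with spectrum in $[\tau_1,\tau_2]$.*

PROOF. (i) The operator-valued function $\Delta\mapsto Dg(\Theta_0+\Delta)$ is holomorphic and bounded by $M$ on $\|\Delta\|<\delta$. For $j\ge2$, put $\Delta=\sum_{i=2}^jt_iH_i$ with $|t_i|<\delta/\{(j-1)\|H_i\|\}$. The coefficient of $t_2\cdots t_j$ is $j!\,g_j[\,\cdot\,,H_2,\dots,H_j]$. Cauchy's estimate and $(j-1)^{j-1}/(j-1)!\le e^{j-1}$ give (5.1). Cauchy's estimate on the complex line through $\Delta$ gives (5.2).

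(ii) The proof of (5.2) used only the two upper bounds in (A). Once these hold, it suffices to check monotonicity at points of $\mathcal T$, and then to decrease $\delta$ and $m$. At such points $Dg$ is a real operator, so it suffices to consider real $H$.

For a spectral scale, take a contour at distance $2\delta$ from $I$, inside the domain of analyticity of $g$. The resolvent $R_z=(z-\Theta)^{-1}$ has norm at most $1/\delta$ on it, for $\Theta\in\mathcal U$. The upper bounds follow from

$$
g(\Theta)=\frac1{2\pi i}\oint g(z)R_z\,dz,\qquad Dg(\Theta)[H]=\frac1{2\pi i}\oint g(z)R_zHR_z\,dz .
$$

In an eigenbasis of $\Theta\in\mathcal T$, the derivative multiplies the entries of $H$ by divided differences of $g$. These have a common sign and modulus at least $\min_I|g'|$.

For (4.1), put $R_k=(\Theta+\pi kJ)^{-1}$ and $\delta=\tau_1/2$. The Hermitian part of $\Theta+\pi kJ$ is at least $\tau_1/2$, and $J$ is orthogonal. Hence $\|R_k\|\le C/(1+|k|)$, with $C$ depending on $\tau_1,\tau_2$. The identities

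$$
R_k^T=R_{-k},\qquad R_k+R_{-k}=2R_k\Theta R_{-k},\qquad Dg(\Theta)[H]=-\tfrac12\sum_kR_kHR_k
$$

give symmetry, holomorphy and the upper bounds.

For $\Theta\in\mathcal T$, the matrix $\Theta^{-1/2}J\Theta^{-1/2}$ has a unitary eigenbasis, with eigenvalues $ia_u$, where $a_u$ is real and $1/\tau_2\le|a_u|\le1/\tau_1$. Let $\tilde H$ be $\Theta^{-1/2}H\Theta^{-1/2}$ in this basis. The symmetric sum $\sum_kx/(1+i\pi kx)$ equals $\coth(1/x)$, so

$$
-\langle H,Dg(\Theta)[H]\rangle=\frac12\sum_{u,v}|\tilde H_{uv}|^2\,\frac{\coth(1/a_u)-\coth(1/a_v)}{a_u-a_v},
$$

where the quotient is a derivative if $a_u=a_v$. The function $\coth(1/x)$ has a positive derivative on each half-line and has the sign of $x$. The quotients are therefore bounded below by a positive constant. □

LEMMA 2. *The weights of Section 2.2 satisfy* (1.2) *and $|w_i|\le8/n$. Let $Z=\mathbf S_w-\Sigma_0$. Under* (B), *$EF(Z)=0$ for every complex polynomial $F$ in the entries of $Z$ that is homogeneous of degree $k$, $1\le k\le K$.*

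PROOF. We have $\prod_j(1+v_jz)=\sum_{k\le K}z^k/k!$, whose logarithm is $z+O(z^{K+1})$. Comparing coefficients gives $\sum_jv_j=1$ and $\sum_jv_j^k=0$ for $2\le k\le K$. This proves (1.2).

If $|z|\le K/8$, then

$$
\Big|\sum_{k>K}z^k/k!\Big|\le\sum_{k>K}(e/8)^k<e^{-K/8}\le|e^z| .
$$

So the truncated series has no zero in this disc, and $|v_j|\le8/K$.

Homogeneous polynomials are linear combinations of powers of linear forms. A linear form in $Z$ equals $\sum_iw_iX_i$, where the $X_i$ are i.i.d., centered and have all moments. Let $\kappa_k$ be their cumulants. As formal power series,

$$
\log E\exp\Big(t\sum_iw_iX_i\Big)=\sum_{k\ge2}\frac{\kappa_kt^k}{k!}\sum_iw_i^k=O(t^{K+1}).
$$

The moments of orders $1,\dots,K$ therefore vanish. □

In Lemmas 3–5 we fix one system of weights and assume (A), (B) and $\rho_n\le1$. Put $q=2K$ and $V=PZ$. Let $N_i=\{j:(i,j)\in G\}$ and

$$
b=\max_i\|\mathbf S_{N_iN_i}\|^{1/2}.
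$$

By Gaussian concentration, the $y_i$ are sub-Gaussian vectors. The usual net bound [Vershynin (2012), Theorem 5.39 and Remark 5.40] gives $\|\mathbf S_{N_iN_i}\|^{1/2}\le C\{1+(d^{1/2}+t)/n^{1/2}\}$ with probability at least $1-2e^{-t^2}$. A union bound over $i$ and integration yield

$$
\|b\|_{L^q}\le C. \tag{5.3}
$$

We use two published inequalities. The first is the Maurey–Pisier inequality [Pisier (1986), Theorem 2.2]. Let $f$ be an integrable $C^1$ function from a Euclidean space to a finite-dimensional normed space, and let $\xi,\xi'$ be independent standard normal vectors. Then, for $r\ge1$,

$$
E\|f(\xi)-Ef(\xi)\|^r\le(\pi/2)^rE\|Df(\xi)[\xi']\|^r. \tag{5.4}
$$

The second is from Tropp (2012), Theorem 1.5. Let $X$ be a linear combination of fixed complex $p\times p$ matrices with independent standard normal coefficients. If $\|EXX^*\|\le\nu$ and $\|EX^*X\|\le\nu$, then

$$
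\Pr(\|X\|\ge t)\le2p\exp\{-t^2/(2\nu)\}. \tag{5.5}
$$

LEMMA 3. *Let $F:P\mathcal M\to\mathcal M$ be a polynomial map with $EF(V)=0$, and put $\Lambda=\|DF(V)\|$. For $1\le r\le q$ and every fixed matrix $W$,*

$$
\|\langle W,F(V)\rangle\|_{L^r}\le C(r/n)^{1/2}\|W\|_F\|b\Lambda\|_{L^r}. \tag{5.6}
$$

*If $F$ takes values in $P\mathcal M$, then also*

$$
\big\|\,\|F(V)\|\,\big\|_{L^r}\le C\rho_n\|b\Lambda\|_{L^r}. \tag{5.7}
$$

PROOF. Regard $F(V)$ as a function of $\xi=(\xi_1,\dots,\xi_n)$. Its derivative in the direction $\xi'$ is

$$
X=DF(V)\Big[P\sum_iw_i(y_iy_i'^T+y_i'y_i^T)\Big],\qquad y_i'=D\varphi(\xi_i)\xi_i'.
$$

Let $E'$ denote expectation given $\xi$. Under $E'$, the $y_i'$ are independent centered Gaussian vectors with covariance at most $\kappa^2I_p$.

Let $A\in P\mathcal M$ be the image of $(W+W^T)/2$ under the adjoint of $DF(V)$. Then $\|A\|_F\le\Lambda\|W\|_F$ and $\langle W,X\rangle=2\sum_iw_iy_i'^T\bar Ay_i$. Row $j$ of $A$ is supported on $N_j$, so $n^{-1}\sum_i\|\bar Ay_i\|^2\le b^2\|A\|_F^2$. Hence

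$$
E'|\langle W,X\rangle|^2\le\sigma^2\|W\|_F^2,\qquad \sigma=16\kappa b\Lambda/n^{1/2}. \tag{5.8}
$$

The Gaussian moment bound and (5.4) now give (5.6).

If $F$ takes values in $P\mathcal M$, then $X=PX$. For a unit vector $u$, (5.8) gives

$$
E'\|X^*u\|^2=\sum_jE'|\langle P(ue_j^T),X\rangle|^2\le\sigma^2\sum_i|u_i|^2|N_i|\le d\sigma^2 .
$$

Thus $\|E'XX^*\|\le d\sigma^2$. The same holds for $E'X^*X$, since $X$ is symmetric. By (5.5),

$$
(E'\|X\|^r)^{1/r}\le C\sigma\{d(\log p+r)\}^{1/2}\le C\rho_nb\Lambda .
$$

Applying (5.4) proves (5.7). □

We now solve $P\{g(\Theta_0+\Delta)-\mathbf S_w\}=0$ formally. Put $\Delta_1=LV$ and $B_1=0$. For $k\ge2$, put

$$
B_k=\sum_{j\ge2}\ \sum_{k_1+\dots+k_j=k}g_j[\Delta_{k_1},\dots,\Delta_{k_j}],\qquad \Delta_k=-LB_k,
$$

where all $k_i\ge1$. Let $\Phi_k=g_1\Delta_k+B_k$. Then $\Phi_k$ is the coefficient of $t^k$ in $g(\Theta_0+\sum_lt^l\Delta_l)$. Both $\Delta_k\in P\mathcal M$ and $\Phi_k\in\mathcal M$ are homogeneous polynomials of degree $k$ in $V$, and

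$$
P\Phi_1=V,\qquad P\Phi_k=0\quad(k\ge2). \tag{5.9}
$$

LEMMA 4. *For $1\le k\le K$, $1\le r\le q/k$ and every fixed $W$,*

$$
\big\|\,\|\Delta_k\|\,\big\|_{L^{q/k}}\le(C\rho_n)^k, \tag{5.10}
$$

$$
\|\langle W,\Delta_k\rangle\|_{L^r}+\|\langle W,\Phi_k\rangle\|_{L^r}\le C(r/n)^{1/2}(C\rho_n)^{k-1}\|W\|_F. \tag{5.11}
$$

PROOF. By Lemma 2, $E\Delta_k=E\Phi_k=0$, so Lemma 3 applies to both. Let $\Lambda_k$ and $\Lambda_k'$ be the norms of the derivatives of $\Delta_k$ and $B_k$ with respect to $V$. Then $\Lambda_1\le1/m$. For $k\ge2$, the symmetry of $g_j$ and (5.1) give

$$
m\Lambda_k\le\Lambda_k'\le M\sum_{j\ge2}\alpha^{j-1}\sum_{k_1+\dots+k_j=k}\Lambda_{k_1}\|\Delta_{k_2}\|\cdots\|\Delta_{k_j}\|. \tag{5.12}
$$

Define $h_1=1/m$, and $h_k=\|\Lambda'_k\|_{L^{q/(k-1)}}/m$ for $k\ge2$. Then $\|\Lambda_k\|_{L^{q/(k-1)}}\le h_k$, where $q/0=\infty$. By Hölder's inequality and (5.3), $\|b\Lambda_k\|_{L^{q/k}}\le Ch_k$. Hence (5.7) gives

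$$
\big\|\,\|\Delta_k\|\,\big\|_{L^{q/k}}\le C_1\rho_nh_k, \tag{5.13}
$$

with $C_1$ independent of $k$.

In each product in (5.12), $(k_1-1)+k_2+\dots+k_j=k-1$. We may therefore apply Hölder's inequality in $L^{q/(k-1)}$, followed by (5.13). In terms of $x_k=\alpha C_1\rho_nh_k$, the result is

$$
x_k\le\frac Mm\sum_{j\ge2}\ \sum_{k_1+\dots+k_j=k}x_{k_1}\cdots x_{k_j}.
$$

By induction, $x_k\le\gamma_kx_1^k$, where $x(t)=\sum_{k\ge1}\gamma_kt^k$ solves

$$
x=t+\frac Mm\,\frac{x^2}{1-x}.
$$

This solution is analytic near zero by the implicit function theorem, and $\gamma_1=1$. Thus $\gamma_k\le C^{k-1}$, and $h_k\le(C\rho_n)^{k-1}/m$. Now (5.13) gives (5.10).

The derivative of $\Phi_k$ has norm at most $M\Lambda_k+\Lambda'_k$. Hölder's inequality, (5.3) and (5.6) then give (5.11). □

LEMMA 5. *If $c_0$ is small enough and $\rho_n\le c_0$, the following holds with probability at least $1-C(\log p)/p^2$. There is $\Theta^o\in P\mathcal M\cap\mathcal K$ with $P\{g(\Theta^o)-\mathbf S_w\}=0$, and*

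$$
\Big\|\Theta^o-\Theta_0-\sum_{k\le K}\Delta_k\Big\|_F+\Big\|g(\Theta^o)-\Sigma_0-\sum_{k\le K}\Phi_k\Big\|_F\le C\rho_nn^{-1/2}, \tag{5.14}
$$

$$
\|\Theta^o-\Theta_0\|\le C\rho_n,\qquad |\Theta^o-\Theta_0|_\infty+|g(\Theta^o)-\mathbf S_w|_\infty\le C_2(\log p/n)^{1/2}. \tag{5.15}
$$

PROOF. By Markov's inequality, a random variable exceeds $e^k$ times its $L^{q/k}$ norm with probability at most $e^{-q}\le p^{-6}$. Apply this to $\|\Delta_k\|$ and to every entry of $\Delta_k$ and $\Phi_k$. By Lemma 4, outside an event of probability $3Kp^{-4}$, we have for all $k\le K$

$$
\|\Delta_k\|\le(C_3\rho_n)^k,\qquad |\Delta_k|_\infty+|\Phi_k|_\infty\le C(\log p/n)^{1/2}(C_3\rho_n)^{k-1}. \tag{5.16}
$$

Each entry of $Z$ is a sum of independent centered sub-exponential variables with weights of modulus at most $8/n$. Bernstein's inequality, applied to real and imaginary parts, gives

$$
|Z|_\infty\le C(\log p/n)^{1/2} \tag{5.17}
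$$

outside an event of probability $Cp^{-2}$. Assume from now on that (5.16) and (5.17) hold.

Put $t_0=\min(1/2,\delta/8)/(C_3\rho_n)$, and take $c_0$ small enough that $t_0\ge e$. For $|t|\le t_0$ we have $\|\sum_{k\le K}t^k\Delta_k\|\le\delta/4$. The function

$$
\psi(t)=g\Big(\Theta_0+\sum_{k\le K}t^k\Delta_k\Big)-\Sigma_0
$$

is therefore holomorphic on this disc, and $\|\psi(t)\|_F\le M\delta p^{1/2}/4$. Its Taylor coefficients of orders $1,\dots,K$ are $\Phi_1,\dots,\Phi_K$. Cauchy's estimate gives

$$
\Big\|\psi(1)-\sum_{k\le K}\Phi_k\Big\|_F\le Cp^{1/2}t_0^{-2}e^{-(K-1)}\le C\rho_n^2p^{-5/2}\le C\rho_nn^{-1/2}=:e_n, \tag{5.18}
$$

where we used $K\ge3\log p$ and $\rho_n\le pn^{-1/2}$.

Let $\Theta'=\Theta_0+\sum_{k\le K}\Delta_k$. By (5.9) and (5.18), $\|P\{g(\Theta')-\mathbf S_w\}\|_F\le e_n$. For small $c_0$, the Frobenius ball in $P\mathcal M$ with center $\Theta'$ and radius $2e_n/m$ lies in $\mathcal K$. For $H\in P\mathcal M$ with $\|H\|_F=2e_n/m$, condition (A) gives

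$$
\varepsilon\operatorname{Re}\langle H,P\{g(\Theta'+H)-\mathbf S_w\}\rangle\ge m\|H\|_F^2-e_n\|H\|_F>0 .
$$

By Brouwer's theorem, the ball contains a zero $\Theta^o$ of $P\{g(\cdot)-\mathbf S_w\}$. It is unique by monotonicity.

Now (5.14) follows from $\|\Theta^o-\Theta'\|_F\le2e_n/m$, the Lipschitz bound in (A) and (5.18). Summing (5.16) over $k$ and using (5.14) and (5.17) gives (5.15). □

We fix

$$
C_0=\max\{C_2,\ (1+M^2)^{1/2}/c_0\}.
$$

Let $\mathcal E$ be the event that Lemma 5 holds for all $K$ systems of weights, and denote the solutions by $\Theta^o_\ell$. Then $\Pr(\mathcal E)\ge1-C/p$.

PROOF OF THEOREM 1. Work on $\mathcal E$ and fix $\ell$. We construct a subgradient $\Xi$ of the penalty at $\Theta^o_\ell$. Outside $G$, put $\Xi=-\varepsilon\{g(\Theta^o_\ell)-\mathbf S_w\}$. This is admissible, since these entries have modulus at most $\lambda$ by (5.15). On $G$, use the formula following (1.1), with $\Xi_{ij}=0$ at any zero entry.

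If $|\theta^0_{ij}|\ge(a+1)\lambda$, the corresponding entry of $\Theta^o_\ell$ has modulus at least $a\lambda$, so $\Xi_{ij}=0$. Since $0\le p'_\lambda\le\lambda$, it follows that $\|P\Xi\|_F^2\le s_\lambda\lambda^2$.

Thus $\Theta^o_\ell$ solves (1.1) with $\mathbf S_w$ replaced by $\mathbf S_w+\varepsilon P\Xi$. This replacement changes the contraction (2.1) by at most $\eta\|P\Xi\|_F$ at every point. The two fixed points therefore satisfy

$$
\|\tilde\Theta_\ell-\Theta^o_\ell\|_F\le C\lambda s_\lambda^{1/2}. \tag{5.19}
$$

Since $q/k\ge2$ for $k\le K$, we may use (5.11) with $r=2$. Together with (5.14), it shows that each entry of $(\Theta^o_\ell-\Theta_0)1_{\mathcal E}$ has second absolute moment at most $C/n$. At most $p+s$ entries are nonzero. Combining this with (5.19) and averaging over $\ell$ proves the theorem. □

PROOF OF THEOREM 2. Each row of $\Theta_0$ has Euclidean norm at most $M$, so (D) gives $(d-1)\lambda^2\le M^2$. Hence

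$$
\rho_n^2\le d\lambda^2/C_0^2\le(1+M^2)/C_0^2\le c_0^2 .
$$

Under (D) we have $s_\lambda=0$. By (5.19), $\tilde\Theta_\ell=\Theta^o_\ell$ on $\mathcal E$ for every $\ell$.

It follows that $\hat\Theta$ vanishes outside $G$. The norm bounds follow from (5.15) and (5.2). The signs on $G$ are correct because $|\hat\Theta-\Theta_0|_\infty\le\lambda$.

Since $\sum_jv_j=1$, the average of $\mathbf S_w$ over the $K$ systems of weights is $\mathbf S$. The averages of $\Delta_1$ and $\Phi_1$ are therefore the real matrices $L(\mathbf S-\Sigma_0)$ and $g_1L(\mathbf S-\Sigma_0)$. On $\mathcal E$, the remainders in (2.3) are the averaged real parts of the terms with $2\le k\le K$ and of the errors in (5.14). By (5.11) with $r=2$,

$$
\|\langle W,R\rangle1_{\mathcal E}\|_{L^2}\le Cn^{-1/2}\|W\|_F\Big\{\sum_{k=2}^K(C\rho_n)^{k-1}+\rho_n\Big\}\le C\rho_nn^{-1/2}\|W\|_F .
$$

The same bound holds for $R'$. □

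PROOF OF PROPOSITION 1. Let $t$ be the midpoint of $I$ and $\beta=c(\log p/n)^{1/2}$. For small $c$, the matrices

$$
\Theta_j=tI_p+\beta(e_1e_j^T+e_je_1^T),\qquad 2\le j\le p,
$$

lie in $\mathcal T$ and have distinct supports. Since $\|g(\Theta_j)-g(t)I_p\|_F\le2M\beta$, the Kullback–Leibler divergence of the sample under $\Theta_j$ from that under $tI_p$ is at most $C'n\beta^2=C'c^2\log p$, where $C'$ depends on the scale. By Fano's inequality, the average probability of identifying $j$ is at most $(C'c^2\log p+\log2)/\log(p-1)$. This is below $1/2$ for small $c$ and large $p$. □

PROOF OF THEOREM 3. The statement on the support follows from Theorem 2. Here $g_1[H]=-\Sigma_0H\Sigma_0$, so $L=-\Gamma^{-1}P$. With $A_n=\Gamma^{-1}W_n$, (2.3) and (2.4) give

$$
n^{1/2}\langle W_n,\hat\Omega-\Omega_0\rangle=-n^{-1/2}\sum_i\{y_i^TA_ny_i-\operatorname{tr}(A_n\Sigma_0)\}+O_P(\rho_n\|W_n\|_F).
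$$

Each summand has variance $2\operatorname{tr}\{(A_n\Sigma_0)^2\}=2\langle W_n,\Gamma^{-1}W_n\rangle$, which is of exact order $\|W_n\|_F^2$. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. Lyapunov's theorem gives the limit.

Finally, the eigenvalues of $\Gamma$ are bounded away from zero and infinity. On $\mathcal E$, evaluating $\Gamma$ at $\hat\Omega$ changes it by $O(\rho_n)$ in norm. The estimated variance is therefore consistent in ratio. □

PROOF OF THEOREM 4. Constants may now also depend on the lower bound for $\lambda_{\min}(\Sigma_0)$. Write $\mathcal L=\mathcal L_{\Theta_0}$ and $Z_h=\mathbf S_h-\Sigma_0$, and let $\mathcal E_h$ be the event of Theorem 2 for half $h$. By (A), the eigenvalues of $\mathcal I_{\Theta_0}$ are bounded away from zero and infinity.

On $\mathcal E_h$ the estimated support, together with the diagonal, is $G$. For large $n$, (5.2) then gives $\|\hat{\mathcal L}_h-\mathcal L\|\le C\rho_n$. In particular, $\check\Theta$ is supported on $G$ on $\mathcal E_1\cap\mathcal E_2$.

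Since $\mathcal Lg_1L=L$, the expansion (2.3) yields

$$
\begin{aligned}
&\hat\Theta_h+\hat{\mathcal L}_{3-h}(\mathbf S_h-\hat\Sigma_h)-\Theta_0\\
&\qquad=\mathcal LZ_h+(\hat{\mathcal L}_{3-h}-\mathcal L)(Z_h-g_1LZ_h)+R_h-\hat{\mathcal L}_{3-h}R'_h .
\end{aligned}
$$

Take the inner product with $W_n$, and condition on half $3-h$, on the event $\mathcal E_{3-h}$. The second term is a centered linear form in $Z_h$ with variance at most $C\rho_n^2\|W_n\|_F^2/n$. The third and fourth terms satisfy the same second moment bound on $\mathcal E_h$, by (2.4) applied to $W_n$ and to $\hat{\mathcal L}_{3-h}^*W_n$. Consequently,

$$
n^{1/2}\langle W_n,\check\Theta-\Theta_0\rangle=n^{1/2}\langle\mathcal L^*W_n,\mathbf S-\Sigma_0\rangle+O_P(\rho_n\|W_n\|_F).
$$

With $H_n=\mathcal I_{\Theta_0}^{-1}W_n$, we have $\mathcal L^*W_n=\frac12\Sigma_0^{-1}g_1[H_n]\Sigma_0^{-1}$. The leading term therefore has variance

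$$
\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}g_1[H_n])^2\}=\langle W_n,\mathcal I_{\Theta_0}^{-1}W_n\rangle\asymp\|W_n\|_F^2 .
$$

Lyapunov's theorem applies as in the proof of Theorem 3. □
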